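\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\h}{\mathbf h}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\rH}{\mathrm H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
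\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A dimension count for minimal optimal solutions of the Collatz-Wielandt problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Friedland's characterization of the minimal optimal solutions of the Collatz-Wielandt problem for a pair of nonnegative operators. One application of the rank-nullity theorem covers both versions of the quotient and all closed pointed generating cones. For nonnegative matrices it yields the whole characterization, in a slightly stronger form. For completely positive operators it yields every part but one. We show that this part is false, and replace it by a sharp inequality.
\end{abstract}

\maketitle

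\noindent\textbf{Keywords.} Collatz-Wielandt quotient, convex cones, extreme rays, completely positive operators.

\noindent\textbf{2020 Mathematics Subject Classification.} 15A22, 15B48, 52A20.

\section{Introduction}\label{sec:intro}
By the Perron-Frobenius theorem, the spectral radius $\rho(M)$ of a nonnegative square matrix $M$ has a nonnegative eigenvector. The formula of Collatz and Wielandt expresses this number as the value of an extremal problem:
\begin{equation}\label{CW}
\rho(M)=\inf_{\x>\0}\max_i \frac{(M\x)_i}{x_i}.
\end{equation}
See \cite[Chapter 8]{HJ} for both facts. Motivated by wireless networks, Avin et al.\ \cite{Avin} studied the analogous problem for two rectangular matrices. Friedland \cite{Fri} placed it in the following setting.

For $i=1,2$ let $\K_i\subset\R^{N_i}$, $N_i\ge1$, be a closed pointed convex cone with nonempty interior $\K_i^o$. Let $A,B$ be linear maps that send $\K_1$ into $\K_2$. With $\inf\emptyset=\infty$, put
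\[
r(\x)=\inf\{t\ge 0:\ (tB-A)\x\in\K_2\}\quad(\x\in\K_1\setminus\{\0\}),\qquad
\rho=\inf_{\x\in\K_1^o}r(\x),\qquad \hat\rho=\inf_{\x\in\K_1\setminus\{\0\}}r(\x).
\]
The number $\rho=\rho(A,B)$ is the \emph{Collatz-Wielandt quotient}, and $\hat\rho\le\rho$ is its \emph{weak} version. A vector $\y\in\K_1\setminus\{\0\}$ is \emph{weak optimal} if $r(\y)=\hat\rho$. It is \emph{optimal} if $r(\y)=\rho$ and $\y$ is a limit of vectors $\y_k\in\K_1^o$ with $r(\y_k)\to\rho$.

The main theorem of \cite{Fri} describes the solutions of minimal support. For $A,B\in\R_+^{m\times n}$ it says, among other things, that a minimal weak optimal vector has $\ell\le m$ positive coordinates, and that some weak optimal $\z$ with the same support turns at least $\ell$ of the inequalities $A\z\le\hat\rho B\z$ into equalities. The theorem comes in three versions: for weak optimal vectors \cite[Theorem 5.1]{Fri}, for optimal vectors \cite[Theorem 5.3]{Fri}, and for completely positive operators \cite[Theorem 9.1]{Fri}. The first is proved by perturbing invertible submatrices of the pencil $A-tB$ and maximizing the number of equalities. The second needs, in addition, two inductions on $n$ with block triangular reductions. The proof of the third also appeals to the first variation of eigenvalues and to Rellich's theorem.

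We replace these arguments by a single one. Let $t$ be either quotient and let $C=tB-A$. The value $t$ is taken by $r$ on an extreme ray of the cone $\K_1\cap C^{-1}\K_2$ whenever it is taken at all. At such a ray $C$ induces a linear map which has a one-dimensional kernel, because the ray is extreme, and which is not onto, because $t\le\rho$. Comparing dimensions gives the theorem. The only outside result in this proof is that a closed pointed cone is generated by its extreme rays.

In this way we obtain every assertion of the three theorems except part (5) of \cite[Theorem 9.1]{Fri}. That part is false: we give counterexamples, and prove the best possible substitute. We do not discuss the approximation algorithms of \cite{Fri}.

The ingredients have a long history. For matrices, $1/\hat\rho$ is the expansion factor of von Neumann's growth model, which was studied through the matrix game $tB-A$ by Kemeny, Morgenstern and Thompson \cite{KMT}; see also \cite[Chapter 9]{Gale}. Shapley and Snow \cite{SS} attached square submatrices to the extreme optimal strategies of a game, and Thompson and Weil \cite{TW} related the solutions of the growth model to generalized eigenvectors. Our inequality \eqref{count} may be viewed as a one-player, conic form of the Shapley-Snow count, proved without the minimax theorem. The kernel argument is the one behind the bounds on faces and ranks due to Dubins \cite{Dub} and Pataki \cite{Pat98,Pat00}; see \cite{HKW} for a recent general form. What we add is the observation that this count, together with the inequality \eqref{quasi} below, settles all three versions at once.

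The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and shows that solutions exist. Section \ref{sec:min} proves the main theorem and states it for matrices. Section \ref{sec:WN}, which is not needed elsewhere, gives a short proof of the formula of \cite{Avin,Fri} for wireless networks. Section \ref{sec:CP} treats completely positive operators.

\section{Preliminary facts}\label{sec:prelim}
Let $\K$ be one of the two cones. Recall that $\K+\K^o\subseteq\K^o$ and $\0\notin\K^o$. For $\x\in\K$ define
\[
L(\x)=\{\h:\ \x\pm\varepsilon\h\in\K\text{ for all sufficiently small }\varepsilon>0\}.
\]
This is a linear subspace that contains $\x$, and it is the whole space if $\x\in\K^o$. If $\uu$ and $\x-\uu$ lie in $\K$, then $L(\uu)\subseteq L(\x)$. The subspace $L(\x)$ plays the role of the support. Indeed, for the orthant $\R^n_+$, and for the positive semidefinite cone $\rH_{+,n}$ in the real space $\rH_n$ of Hermitian matrices, we have respectively
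\begin{align}
L(\x)&=\{\h\in\R^n:\ \supp\h\subseteq\supp\x\}, & \dim L(\x)&=|\supp\x|,\label{Lorth}\\
L(X)&=\{H\in\rH_n:\ \range H\subseteq\range X\}, & \dim L(X)&=(\rank X)^2.\label{Lpsd}
\end{align}

A nonzero vector $\z$ of a cone $\bP$ is \emph{extreme} if any two vectors of $\bP$ with sum $\z$ are multiples of $\z$. By Minkowski's theorem, every nonzero vector of a closed pointed convex cone in $\R^N$ is a finite sum of extreme vectors \cite[Theorem 18.5]{Roc}.

Since $\K_2$ is closed and contains $B\K_1$, for $t\in[0,\infty)$ we have $r(\x)\le t$ if and only if $(tB-A)\x\in\K_2$. Consequently
\begin{equation}\label{quasi}
r(\x+\x')\le\max(r(\x),r(\x')).
\end{equation}
Furthermore,
\begin{equation}\label{strict}
\text{if }\ t\in[0,\infty),\ \ \x\in\K_1\ \text{ and }\ (tB-A)\x\in\K_2^o,\ \text{ then }\ \rho<t.
\end{equation}
To see this, note that $tB\x\in A\x+\K_2^o\subseteq\K_2^o$, so $t>0$. The condition $(tB-A)\x\in\K_2^o$ is open, so it survives when we move $\x$ slightly into $\K_1^o$ and decrease $t$ slightly.

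\begin{lemma}\label{exist} In each part assume that the quotient in question is finite.
\begin{enumerate}
\item A weak optimal vector exists.
\item Every $\y\in\K_1\setminus\{\0\}$ with $r(\y)=\rho$ is optimal.
\item If $\K_1=\R^n_+$ and $\K_2=\R^m_+$, then an optimal vector exists.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Take unit vectors in $\K_1$ on which $r$ tends to $\hat\rho$. A limit point $\y$ satisfies $(\hat\rho B-A)\y\in\K_2$.

\noindent
\emph{(2)} Take unit vectors $\x_k\in\K_1^o$ with $\infty>r(\x_k)\to\rho$. Then $\y_k=\y+\x_k/k\in\K_1^o$ tends to $\y$, and $\rho\le r(\y_k)\le r(\x_k)$ by \eqref{quasi}.

\noindent
\emph{(3)} Put $C=\rho B-A$. Among the solutions of $\y\ge\0$, $C\y\ge\0$ choose one whose support $T$ is largest. If $\y$ is not optimal, then by \emph{(2)} either $\y=\0$ or $r(\y)<\rho$. In both cases $|T|<n$, and $(A\y)_i=(B\y)_i=0$ for every $i$ in $\cI=\{i:(C\y)_i=0\}$. So $A$ and $B$ vanish on $\cI\times T$.

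Take $\x_k$ as in \emph{(2)}, replace its coordinates in $T$ by zeros, and rescale to get a unit vector $\uu_k$. Then $(A\uu_k)_i\le r(\x_k)(B\uu_k)_i$ for $i\in\cI$. A limit point $\uu$ of the $\uu_k$ is a nonnegative unit vector that vanishes on $T$, and $(C\uu)_i\ge0$ for $i\in\cI$. Since $(C\y)_i>0$ for $i\notin\cI$, we get $C(\y+\varepsilon\uu)\ge\0$ for small $\varepsilon>0$. This contradicts the choice of $T$.
\end{proof}

\section{The structure of minimal solutions}\label{sec:min}
Fix $t\in\{\hat\rho,\rho\}$ with $t<\infty$. Call $\y\in\K_1\setminus\{\0\}$ \emph{$t$-optimal} if $r(\y)=t$. This means weak optimal for $t=\hat\rho$ and, by Lemma \ref{exist}, optimal for $t=\rho$. Such a $\y$ is \emph{minimal} if no $t$-optimal $\z$ satisfies $L(\z)\subsetneq L(\y)$. By \eqref{Lorth} and \eqref{Lpsd} this is minimality of the support or of the range, as in \cite{Fri}.

\begin{theorem}\label{main} Let $C=tB-A$ and let $\y$ be $t$-optimal.
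\begin{enumerate}
\item $C(L(\y))+L(C\y)\ne\R^{N_2}$. In particular, $C\y\in\K_2\setminus\K_2^o$ and $\rank C|_{L(\y)}<N_2$.
\item There is a $t$-optimal $\z$ such that $L(\z)\subseteq L(\y)$ and
\begin{equation}\label{count}
\dim L(\z)+\dim L(C\z)\le N_2.
\end{equation}
\item If $\y$ is minimal, then $L(\z)=L(\y)$. Hence $\z$ is minimal too, and $\dim L(\y)\le N_2$.
\item If $t=\hat\rho$, $\y$ is minimal and $\dim L(\y)=N_2$, then $C\y=\0$ and $\rank C|_{L(\y)}=N_2-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} Otherwise some $\e\in\K_2^o$ equals $C\h+\w$ with $\h\in L(\y)$ and $\w\in L(C\y)$. For small $\varepsilon>0$ we then have $\y+\varepsilon\h\in\K_1$ and
\[
C(\y+\varepsilon\h)=(C\y-\varepsilon\w)+\varepsilon\e\in\K_2^o.
\]
As $t\le\rho$, this contradicts \eqref{strict}.

\noindent
\emph{(2)} Write $\y=\z_1+\cdots+\z_k$, where the $\z_i$ are extreme vectors of the closed pointed cone $\bP=\{\x\in\K_1: C\x\in\K_2\}$. By \eqref{quasi}, $t=r(\y)\le\max_i r(\z_i)\le t$. So one summand $\z$ is $t$-optimal, and $L(\z)\subseteq L(\y)$ because $\y-\z\in\K_1$. Consider the linear map
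\[
\Phi:L(\z)\to\R^{N_2}/L(C\z),\qquad \Phi(\h)=C\h+L(C\z).
\]
Clearly $\z\in\ker\Phi$. If $\h\in\ker\Phi$, then $\frac12(\z\pm\varepsilon\h)\in\bP$ for small $\varepsilon>0$. These two vectors add up to the extreme vector $\z$, so $\h\in\R\z$. Thus $\ker\Phi=\R\z$. Part \emph{(1)}, applied to $\z$, says that $\Phi$ is not onto. Therefore
\[
\dim L(\z)-1=\rank\Phi\le N_2-\dim L(C\z)-1.
\]

\noindent
\emph{(3)} This is immediate from \emph{(2)} and the definition of minimality.

\noindent
\emph{(4)} By \emph{(3)} and \eqref{count} we have $L(C\z)=\{\0\}$. Hence $C\z=\0$, and $C|_{L(\y)}=\Phi$ has rank $N_2-1$. As $\K_1$ is closed and pointed, there is a largest $s\ge0$ for which $\uu=\y-s\z$ lies in $\K_1$. Then $\z\notin L(\uu)$, so $L(\uu)\subsetneq L(\y)$. Since $C\uu=C\y\in\K_2$, a nonzero $\uu$ would be weak optimal, against the minimality of $\y$. Hence $\uu=\0$ and $C\y=\0$.
\end{proof}

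For orthants the theorem reads as follows.

\begin{corollary}\label{matrix} Let $A,B\in\R_+^{m\times n}$, and let $t\in\{\hat\rho,\rho\}$ be finite. Then minimal $t$-optimal vectors exist. Let $\y$ be any $t$-optimal vector, put $\ell=|\supp\y|$, and let $A',B'$ consist of the columns of $A,B$ indexed by $\supp\y$.
\begin{enumerate}
\item The vector $(A-tB)\y$ has a zero coordinate.
\item $\rank(A'-tB')<m$.
\item If $\y$ is minimal, then $\ell\le m$.
\item If $t=\hat\rho$, $\y$ is minimal and $\ell=m$, then $A\y=tB\y$ and $\rank(A'-tB')=m-1$.
\item If $\y$ is minimal, then some minimal $t$-optimal $\z$ with $\supp\z=\supp\y$ satisfies $(A\z)_i=t(B\z)_i$ for at least $\ell$ indices $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{exist} there are $t$-optimal vectors, and one with fewest positive coordinates is minimal. The rest is Theorem \ref{main} translated by \eqref{Lorth}. In particular, for minimal $\y$ the inequality \eqref{count} becomes $\ell+|\supp C\z|\le m$, which is \emph{(5)}.
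\end{proof}

The case $t=\hat\rho$ is \cite[Theorem 5.1]{Fri}. The case $t=\rho$ contains \cite[Theorem 5.3]{Fri}, which consists of \emph{(1)}, \emph{(2)} and the existence of one optimal vector with $\ell\le m$. Here that bound holds for every minimal optimal vector, and \emph{(5)} holds as well.

\section{Pairs that arise in wireless networks}\label{sec:WN}
Let $A,B\in\R_+^{m\times n}$, and suppose that every row of $B$ contains at least one positive entry and every column exactly one. Write $A_S,B_S$ for the submatrices with column set $S$. Let $\cM$ be the family of sets $S$ obtained by choosing, for each row of $B$, one column in which that row is positive. For $S\in\cM$ the matrix $B_S$ is monomial, so $M_S=B_S^{-1}A_S$ is nonnegative.

The next result is \cite[Theorem 6.5]{Fri}; under an irreducibility assumption it is due to \cite{Avin}. It follows from \eqref{strict} by the basic solution argument that is familiar from Leontief substitution models \cite[Chapter 9]{Gale}.

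\begin{theorem}\label{WN} Under the above assumptions:
\begin{enumerate}
\item $\rho=\min_{S\in\cM}\rho(M_S)$.
\item If $S$ attains the minimum, then some optimal $\y$ with $\supp\y\subseteq S$ satisfies $A\y=\rho B\y$. If moreover $M_S$ is irreducible, then every optimal vector supported in $S$ is minimal.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} If $s>\rho(M_S)$, then $\vv=(sI-M_S)^{-1}\1$ is nonnegative by the Neumann series, where $\1$ is the vector of ones. Also $(sB_S-A_S)\vv=B_S\1>\0$. So $\rho<s$ by \eqref{strict}.

Conversely, let $s>\rho$ and take $\x>\0$ with $r(\x)<s$. Since $B\x>\0$, the vector $(sB-A)\x$ is positive. By Carath\'eodory's theorem for cones it equals $(sB-A)\z$ for some $\z\ge\0$ whose support $S$ has at most $m$ elements. Then $B\z>\0$, which forces $S\in\cM$. Now \eqref{CW}, tested on the restriction of $\z$ to $S$, gives $\rho(M_S)<s$.

\noindent
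\emph{(2)} Extend a nonnegative eigenvector of $M_S$ for $\rho(M_S)$ by zeros. The resulting $\y$ satisfies $A\y=\rho B\y$ and $B\y\ne\0$, so $r(\y)=\rho$. Finally, the restriction $\vv$ to $S$ of an optimal vector supported in $S$ satisfies $M_S\vv\le\rho\vv$. For irreducible $M_S$ this implies $\vv>\0$.
\end{proof}

\section{Minimal solutions for CP-operators}\label{sec:CP}
A linear map $\rH_n\to\rH_m$ is \emph{completely positive}, or a CP-operator, if it has the form $X\mapsto\sum_j T_jXT_j^*$ with $T_j\in\C^{m\times n}$. We now take $\K_1=\rH_{+,n}$ and $\K_2=\rH_{+,m}$, so that $N_2=m^2$.

\begin{corollary}\label{CP} Let $\cA,\cB:\rH_n\to\rH_m$ be CP-operators, and let $t\in\{\hat\rho,\rho\}$ be finite. Let $Y$ be $t$-optimal of rank $\ell$, and let $\cA',\cB'$ be the restrictions of $\cA,\cB$ to $L(Y)\cong\rH_\ell$.
\begin{enumerate}
\item The matrix $(\cA-t\cB)(Y)$ is singular.
\item The maps $\cA',\cB'$ are CP-operators, and $\rank(\cA'-t\cB')<m^2$.
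\item If $Y$ is minimal, then $\ell\le m$.
\item If $t=\hat\rho$, $Y$ is minimal and $\ell=m$, then $\cA(Y)=t\cB(Y)$ and $\rank(\cA'-t\cB')=m^2-1$.
\item If $Y$ is minimal, then some minimal $t$-optimal $Z$ with $\range Z=\range Y$ satisfies
\begin{equation}\label{squares}
\ell^2+q^2\le m^2,\qquad\text{where } q=\rank\bigl((\cA-t\cB)(Z)\bigr).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Identify $\rH_\ell$ with $L(Y)$ by $X\mapsto VXV^*$, where the columns of $V$ form an orthonormal basis of $\range Y$. Restriction replaces $T_j$ by $T_jV$, so $\cA',\cB'$ are CP-operators. The rest is Theorem \ref{main} translated by \eqref{Lpsd}.
\end{proof}

For $t=\hat\rho$, parts \emph{(1)--(4)} are parts (1)--(4) of \cite[Theorem 9.1]{Fri}. Part (5) of that theorem asserts, in place of \eqref{squares}, that $Z$ can be chosen with $q\le m-\ell$. However, \eqref{squares} cannot be improved.

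\begin{proposition}\label{sharp} Let $\ell,m\ge1$ and $q\ge0$ be integers with $\ell^2+q^2\le m^2$. There are CP-operators $\cA,\cB:\rH_\ell\to\rH_m$ such that $\hat\rho=\rho=1$, the weak optimal matrices are exactly the positive multiples of $I_\ell$, and $(\cA-\cB)(I_\ell)$ has rank $q$.
\end{proposition}
\begin{proof}
Note that $q<m$. The matrices in $\rH_m$ with trace zero and with zero upper left $q\times q$ block form a subspace of dimension $m^2-q^2-1\ge\ell^2-1$. Choose a linear map $\cD$ from $\rH_\ell$ into this subspace with kernel $\R I_\ell$, and set
\[
\cC(X)=(\tr X)\diag(I_q,0)+\cD(X),\qquad \cB(X)=c\,(\tr X)I_m,\qquad \cA=\cB-\cC.
\]
By Choi's theorem \cite{Choi}, a linear map $\mathcal L:\rH_\ell\to\rH_m$, extended by complex linearity, is completely positive if and only if the Hermitian block matrix $[\mathcal L(E_{ij})]$ is positive semidefinite. Here $E_{ij}$ are the matrix units. For $\cB$ this block matrix is $cI_{\ell m}$. Hence $\cA$ and $\cB$ are CP-operators for large $c>0$.

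Suppose that $r(X)\le1$, that is, $\cC(X)\in\rH_{+,m}$. The last $m-q$ diagonal entries of $\cC(X)$ are nonnegative and have sum zero. So they vanish, and so do the last $m-q$ rows and columns. Thus $\cD(X)=0$ and $X$ is a multiple of $I_\ell$. On the other hand, $(s\cB-\cA)(I_\ell)=\ell\diag(I_q,0)+(s-1)c\ell I_m$ is positive semidefinite exactly when $s\ge1$. So $r(I_\ell)=1$, and all the claims follow.
\end{proof}

If $1<\ell<m$ we may take $q=m-\ell+1$, because then $m^2-\ell^2-q^2=2(m-\ell)(\ell-1)-1>0$. Hence part (5) of \cite[Theorem 9.1]{Fri} fails for all such $\ell$ and $m$. Here is the smallest case.

\begin{example} For $X=[x_{ij}]\in\rH_2$ let
\[
\cC(X)=\begin{bmatrix}\tr X&0&x_{11}-x_{22}\\0&\tr X&x_{12}\\x_{11}-x_{22}&x_{21}&0\end{bmatrix},\qquad \cB(X)=2(\tr X)I_3,\qquad \cA=\cB-\cC.
\]
The absolute row sums of $[\cC(E_{ij})]$ are at most $2$, so $\cA$ is a CP-operator. Up to scaling, $I_2$ is the only weak optimal matrix. It has rank two, while $\cC(I_2)=\diag(2,2,0)$ has only one zero eigenvalue.
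\end{example}

The example also locates the gap in \cite{Fri}. The last step of the proof there uses that a Hermitian matrix whose compression to a subspace $\mathbf U$ vanishes has its range in $\mathbf U^\perp$. This overlooks the off-diagonal blocks. They carry $2q(m-q)$ real parameters, which is exactly the difference between the bounds $\ell^2\le(m-q)^2$ and $\ell^2\le m^2-q^2$.

\end{document}
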